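# When is variational Bayes conservative? Total positivity and credible intervals in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the coverage, in strongly correlated designs, of variational Bayes with a mean-field approximation for the nuisance coordinates and the exact conditional distribution for the target. For Gaussian posteriors, the method never underestimates the variance of a target coordinate if the design is totally positive (MTP$_2$) up to signs, and this property characterises such designs. Every linear contrast then keeps at least the fraction $2\sqrt2-2$ of its variance, a constant that is sharp and free of the dimension. We derive finite-sample guarantees for log-concave priors and coverage theorems for spike-and-slab priors. When weak signals are allowed, a linear program in the design gives matching thresholds for the success and failure of both the variational and the exact posterior. In equicorrelated designs, there are parameter classes over which the worst-case coverage tends to zero for the exact posterior and to one for its variational approximation.

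## 1 Introduction

We observe
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),\tag{1}$$
where $X\in\mathbb R^{n\times p}$, and wish to quantify the uncertainty about a prespecified block $\beta_B$ of $k$ coefficients. The remaining coefficients are a nuisance. In the case of main interest they are sparse and $p\ge n$.

Variational Bayes (VB) is usually regarded as unsafe for this purpose, since mean-field approximations underestimate marginal variances (Wang and Blei, 2019; Margossian and Saul, 2023). Castillo, L'Huillier, Ray and Travis (2024), henceforth CLRT, factorise only the nuisance and keep the exact conditional distribution of the target, using a reparametrisation of Yang (2019). They prove a Bernstein–von Mises theorem when the correlations between target and nuisance columns vanish quickly. Their simulations, however, show nominal or higher coverage at correlations as large as $0.9$. They derive the limiting variance heuristically, observe that it exceeds the oracle variance in two examples, and leave the theory for correlated designs open.

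We give such a theory. The over-coverage is caused by total positivity, which both simulated designs possess. We show that this property is necessary and sufficient for the method to be conservative for all blocks and supports. Under it, a nominal 95% interval for any linear contrast has limiting coverage of at least 92.5% when the nonzero nuisance coefficients are large. Without it, coverage can be arbitrarily low, even when the target column depends on just two independent controls.

Weak signals add omitted-variable bias (Leeb and Pötscher, 2005; Hahn et al., 2018). We determine the worst-case size of this bias up to constants, for every design satisfying a restricted eigenvalue condition. It has the same order for the exact and the variational posterior, but their spreads differ. As a result, the approximation can be uniformly valid on a class where the posterior it approximates fails completely.

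Several lines of work are related. Partial factorisations are studied by Fasano, Durante and Zanella (2022), and by Goplerud, Papaspiliopoulos and Zanella (2025), who bound the fraction of variance retained in mixed models. Odgers et al. (2026) show that a fully factorised approximation can inflate predictive variances in conjugate regression. In sparse regression, Castillo, Schmidt-Hieber and van der Vaart (2015) describe the exact posterior, and Ray and Szabó (2022) give contraction rates for mean-field VB. Li, Golub and Lu (2026) obtain a Gaussian limit on the true support with a richer mixture family. Chen, Fang and Liu (2026) obtain valid intervals by debiasing the draws. The last two papers use different procedures. We know of no earlier necessary and sufficient condition for a partial factorisation to be conservative.

**Organization.** Section 2 recalls the method, Section 3 states the results and Section 4 discusses them. Proofs are in Appendix A, and Gaussian random designs are treated in Appendix B.

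**Notation.** We write $G=X^TX/n$, and $-B$ for the nuisance indices. The sets $S,R,T,J$ consist of nuisance indices, and their complements are taken within $-B$. The truth is $\beta^0$, with law $P_0$. We use $\succeq$ for the positive semidefinite order, and $\ge$ and $|\cdot|$ entrywise on vectors and matrices. Finally, $z_\alpha=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$.

## 2 Methodology

### 2.1 Prior and variational approximation

Give $\beta_B$ the flat prior and the nuisance coordinates independent priors. Assume that $G_{BB}$ is invertible, let $H$ project onto the span of $X_B$, and set
$$\Gamma=G_{BB}^{-1}G_{B,-B},\qquad W=(I-H)X_{-B}/\sqrt n,\qquad \check Y=(I-H)Y,\qquad \check G=W^TW .$$
The marginal posterior of $\theta=\sqrt n\,\beta_{-B}$ has likelihood $\exp(-\|\check Y-W\theta\|_2^2/2)$.

The method of CLRT replaces this marginal by its closest product distribution in Kullback–Leibler divergence, $\operatorname{KL}(\cdot\,\|\,\text{posterior})$. It then sets
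$$\beta_B=\beta_B^*-\Gamma\theta/\sqrt n,\qquad \beta^*_B\sim\mathcal N(\hat\beta_B^*,\,G_{BB}^{-1}/n),\qquad \hat\beta^*_B=G_{BB}^{-1}X_B^TY/n,\tag{2}$$
with $\beta_B^*$ independent of $\theta$. We call the resulting law $\hat Q$. The exact posterior $\Pi(\cdot\,|\,Y)$ also satisfies (2), with the exact marginal of $\theta$.

For $\xi\in\mathbb R^k\setminus\{0\}$ we use the credible interval
$$I_\alpha(\xi)=E_{\hat Q}(\xi^T\beta_B)\pm z_\alpha\operatorname{Var}_{\hat Q}(\xi^T\beta_B)^{1/2}.\tag{3}$$
It is the one-dimensional version of the credible ellipsoid of CLRT, which is built from the mean and covariance of $\hat Q$ and a $\chi^2_k$ quantile.

### 2.2 Two covariance matrices

Let $d_j=\check G_{jj}$ and $D_S=\operatorname{diag}(d_j:j\in S)$. Define
$$V^o=G_{BB}^{-1}+\Gamma_S\check G_{SS}^{-1}\Gamma_S^T,\qquad V^{vb}=G_{BB}^{-1}+\Gamma_SD_S^{-1}\Gamma_S^T,\tag{4}$$
where $\Gamma_S$ contains the columns of $\Gamma$ indexed by $S$. Put $v^o=\xi^TV^o\xi$ and $v=\xi^TV^{vb}\xi$.

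Let $\hat\beta^o_B$ be the $B$-part of the least squares estimator in the model $B\cup S$. Its covariance is $V^o/n$. Under a prior that is flat on $B\cup S$ and sets the other coordinates to zero, $V^o/n$ is also the posterior covariance, while $V^{vb}/n$ is the variational covariance. The matrix $V^{vb}$ is the one predicted by the heuristics of CLRT.

## 3 Theoretical guarantees

### 3.1 Total positivity

**Definition 1.** A positive definite matrix $G$ is *MTP$_2$* if the off-diagonal entries of $G^{-1}$ are nonpositive. It is *signed MTP$_2$* if it becomes MTP$_2$ after changing the signs of some variables.

The class includes first-order autoregressions, one-factor models and Gaussian tree models with or without latent nodes (Karlin and Rinott, 1983; Lauritzen, Uhler and Zwiernik, 2019). It also includes the Gram matrix $G_{jl}\propto\min(j,l)$ of change-point regression.

**Theorem 1.** *For a positive definite matrix $G$, the following are equivalent:*

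*(a) $G$ is signed MTP$_2$;*

*(b) $V^{vb}_{ii}\ge V^o_{ii}$ for all disjoint $B,S$ and all $i\in B$.*

*When they hold, for all disjoint $B,S$,*
$$V^{vb}\succeq c_*V^o,\qquad c_*=2\sqrt2-2=0.828\ldots,$$
*and the constant $c_*$ cannot be increased.*

No bound on the dimension or the condition number is needed. By contrast, the fraction of variance retained by a fully factorised approximation can be arbitrarily small for $2\times2$ MTP$_2$ matrices.

**Remark 1.** Let $f_i(E)=[(G_{EE})^{-1}]_{ii}$ for sets $E\ni i$. Then
$$V^o_{ii}=f_i(B\cup S),\qquad V^{vb}_{ii}=f_i(B)+\sum_{j\in S}\{f_i(B\cup\{j\})-f_i(B)\}.\tag{5}$$
Thus VB adds up the variance inflation that each control would cause on its own, and (b) says that every $f_i$ is submodular. Related submodularity properties, for $R^2$ and for spectral functions of M-matrices, are due to Das and Kempe (2008) and Friedland and Gaubert (2013). The implication (b)$\Rightarrow$(a) uses blocks of every size.

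The inequalities extend to non-Gaussian priors without asymptotics.

**Theorem 2.** *Let $G$ be signed MTP$_2$. Give each nuisance coordinate a log-concave density, possibly improper, or a point mass at zero, and optimise over all product distributions. Then for every block $B$, every $i\in B$ and every $\beta^0\in\mathbb R^p$,*
$$E_0\operatorname{Var}_{\hat Q}(\beta_i)\ge\operatorname{Var}_0(E_{\hat Q}\beta_i),\qquad E_0\operatorname{Cov}_{\hat Q}(\beta_B)\succeq c_*\operatorname{Cov}_0(E_{\hat Q}\beta_B).$$
*If the densities are Gaussian or flat, then for every $Y$ the variational interval for $\beta_i$ contains the equal-tailed interval of the exact posterior. If $G$ is positive definite but not signed MTP$_2$, both statements about $\beta_i$ fail for some block and prior.*

### 3.2 Spike-and-slab priors with strong signals

We now take the prior $\beta_j\overset{iid}\sim(1-w)\delta_0+w\operatorname{Lap}(\lambda)$ for $j\notin B$, where $w=p^{-A}$ and $A>1$, $\lambda>0$ are fixed. As in CLRT, the law of $\theta$ is a global minimiser over the family
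$$\bigotimes_{j\notin B}\{q_j\,\mathcal N(\mu_j,\tau_j^2)+(1-q_j)\delta_0\}.$$

For a set $S$ and an integer $t\ge0$, let $\mathcal B(S,t)$ consist of all $\beta\in\mathbb R^p$ with
$$\min_{j\in S}|\beta_j|\ge K\sqrt{\frac{(1+t)\log p}{n}},\qquad \sum_{j\in S^c}\min\Big(1,\ |\beta_j|\sqrt{\frac n{\log p}}\Big)\le t .$$
Thus $S$ carries strong signals and $\beta_B$ is unrestricted. The second condition is the capped-$\ell_1$ sparsity of Zhang and Zhang (2014), and it allows $t$ further coefficients of any size. Put $s=1+|S|+t$.

**Assumption 1.** We have $p\ge n$ and $\max_jG_{jj}\le2$. For a constant $\phi>0$ and a sequence $M$ with $s=o(\min(M,n))$,
$$\|Wh\|_2\ge\phi\|h\|_2-\|h\|_1/\sqrt M\qquad\text{for all }h.\tag{6}$$

Correlations need not vanish, and the largest eigenvalue of $G$ need not be bounded. Below, $K$ is a large constant depending only on $A,\lambda,\phi$. Limits are taken as $n\to\infty$, and $X,B,S,t,\xi$ may depend on $n$.

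**Theorem 3.** *Under Assumption 1, uniformly over $\beta^0\in\mathcal B(S,0)$,*
$$\big\|\hat Q(\beta_B\in\cdot)-\mathcal N(\hat\beta_B^o,V^{vb}/n)\big\|_{TV}\xrightarrow{P_0}0$$
*and*
$$P_0\big(\xi^T\beta^0_B\in I_\alpha(\xi)\big)=2\Phi\big(z_\alpha\sqrt{v/v^o}\big)-1+o(1).\tag{7}$$

In correlated designs $\hat Q$ is not close to the posterior, and their divergence can be of order $|S|$. The proof therefore works directly with the variational objective.

### 3.3 Weak signals

Regress each column $X_j$, $j\in S^c$, on $X_{B\cup S}$. Let $\tilde\gamma_j$ be the inner product of $\xi$ with the coefficients of $X_B$, and let $n\tilde G$ be the Gram matrix of the residuals. Define
$$\omega=\max\{\tilde\gamma^Th:\ \|\tilde Gh\|_\infty\le1,\ \|h\|_1\le t\}.\tag{8}$$
Up to scale, this is the largest bias caused by an omitted signal that no single column can detect. It is related to the cone invertibility factors of Ye and Zhang (2010).

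Let $\mathrm{cov}_{vb}$ be the infimum over $\mathcal B(S,t)$ of the coverage of $I_\alpha(\xi)$. Let $\mathrm{cov}_\Pi$ be the same infimum for the equal-tailed $(1-\alpha)$-interval of the exact posterior.

**Theorem 4.** *Suppose that Assumption 1 holds and $t\ge1$.*

*(i) If $\omega^2\log p/v\to0$, then $\mathrm{cov}_{vb}=2\Phi(z_\alpha\sqrt{v/v^o})-1+o(1)$. If $\omega^2\log p/v\to\infty$, then $\mathrm{cov}_{vb}\to0$.*

*(ii) Suppose also that $s=o(\sqrt n)$. Then $\mathrm{cov}_\Pi\to1-\alpha$ if and only if $\omega^2\log p/v^o\to0$. In that case the posterior of $\sqrt n\,\xi^T(\beta_B-\beta_B^0)$ is within $o_P(1)$ in total variation of $\mathcal N(\sqrt{v^o}Z_n,v^o)$, uniformly over $\mathcal B(S,t)$, where $Z_n\sim\mathcal N(0,1)$ is linear in $\varepsilon$. If $\omega^2\log p/v^o\to\infty$, then $\mathrm{cov}_\Pi\to0$.*

**Remark 2.** For $S=\emptyset$ there is no signal strength condition and $v=v^o$. The proof then shows that $\omega^2\log p=o(v)$ is also necessary for $\mathrm{cov}_{vb}\to1-\alpha$. For $k=1$, the bound $\omega\le t\max_j|\tilde\gamma_j|$ recovers a sufficient condition of the kind used by CLRT.

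### 3.4 Gaussian designs

Let the rows of $X$ be independent $\mathcal N_p(0,\Sigma)$ vectors, independent of $\varepsilon$. Assume that $\Sigma$ has unit diagonal and smallest eigenvalue bounded away from zero, that $p\ge n$, and that $k$ is fixed. In this subsection $v$, $v^o$ and $\omega$ are computed from $\Sigma$ in place of $G$, and coverage refers to the joint law of $(X,Y)$.

**Corollary 5.** *If $s\log p=o(n)$, then (7) holds uniformly over $\mathcal B(S,0)$. On this class, if $\Sigma$ is signed MTP$_2$:*

- *the interval for each coordinate has coverage at least $1-\alpha-o(1)$;*
- *the interval for each contrast has coverage at least $2\Phi(z_\alpha\sqrt{c_*})-1-o(1)$;*
- *the credible ellipsoid, dilated by $c_*^{-1/2}<1.1$, has coverage at least $1-\alpha-o(1)$.*

*If $\Sigma$ contains a fixed principal submatrix that is not signed MTP$_2$, then some coordinate has limiting coverage below $1-\alpha$ for some fixed $B$ and $S$. Finally, for any $\Sigma$ as above, Theorem 4 holds if $s\log p=o(\sqrt n)$.*

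No dilation is needed when $\Sigma$ is signed MTP$_2$ and $\Gamma_S$ has rank one, because $V^{vb}-V^o$ then has rank at most one and a nonnegative diagonal. This covers both designs simulated by CLRT, where $B=\{1,\dots,k\}$. From now on, take $B=\{1\}$, $\xi=1$ and a fixed $\rho\in(0,1)$.

**Corollary 6.** *Let $\Sigma_{jl}=\rho$ for $j\ne l$, let $|S|,t\ge1$ and suppose that $s\log p=o(\sqrt n)$. Put $\kappa_n=\min(1,t/|S|)^2\log p$. Then*
$$\mathrm{cov}_\Pi\to\begin{cases}1-\alpha&\text{if }\kappa_n\to0,\\0&\text{if }\kappa_n\to\infty,\end{cases}\qquad\qquad \mathrm{cov}_{vb}\to\begin{cases}1&\text{if }\kappa_n/|S|\to0,\\0&\text{if }\kappa_n/|S|\to\infty.\end{cases}$$
*In particular, if $t=|S|$ and $|S|/\log p\to\infty$, then $\mathrm{cov}_\Pi\to0$ while $\mathrm{cov}_{vb}\to1$. This last statement also holds for the equal-tailed intervals of $\hat Q$.*

**Example 1 (Independent confounders).** Let the controls be independent, and let $X_1=\rho|S|^{-1/2}\sum_{j\in S}X_j$ plus independent noise. Then
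$$v=1+\frac{\rho^2}{1-\rho^2/|S|},\qquad v^o=\frac1{1-\rho^2}.$$
The method undercovers whenever $|S|\ge2$, even with strong signals. As $|S|\to\infty$ we have $v/v^o\to1-\rho^4$, so a nominal 95% interval has limiting coverage 61% at $\rho^2=0.9$.

**Example 2 (Autoregression).** Let $\Sigma_{jl}=\rho^{|j-l|}$, $t\ge1$ and $s\log p=o(\sqrt n)$. If $2\in S$, then $\omega=0$ and $\mathrm{cov}_{vb}\ge1-\alpha-o(1)$. If $2\notin S$, then $\omega$ is bounded away from zero and $v$ is bounded, so $\mathrm{cov}_{vb}\to0$.

## 4 Discussion

The coverage of the method is governed by three quantities: the variational variance $v$, the oracle variance $v^o$ and the bias $\omega\sqrt{\log p}$. Total positivity controls the first two. Example 2 shows that it does not by itself control the third.

Conservativeness has a cost. In Corollary 6 the variational interval is longer than the oracle interval by a factor of order $\sqrt{|S|}$, so we claim validity and not efficiency. Our spike-and-slab results concern a global minimiser with known noise level and fixed hyperparameters. We do not prove that coordinate ascent finds this minimiser.

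Theorem 1 is a statement about Gaussian targets and is not tied to regression. Its inequalities also hold, with the same proof, when the nuisance is factorised into groups, so that $D_S$ is block diagonal.

## A Proofs

### A.1 Proof of Theorem 1

Call a positive definite matrix *Stieltjes* if its off-diagonal entries are nonpositive. Principal submatrices and Schur complements of Stieltjes matrices are Stieltjes, and their inverses are entrywise nonnegative (Berman and Plemmons, 1994, Chapter 6). All assertions are invariant under rescaling the variables and changing their signs.

**Step 1: the inequalities.** Let $G^{-1}$ be Stieltjes. Then so is its Schur complement $\Omega=(G_{B\cup S,B\cup S})^{-1}$. Block inversion gives
$$\Omega_{BB}=V^o,\qquad \Omega_{SS}=\check G_{SS}^{-1},\qquad \Omega_{SB}=-\check G_{SS}^{-1}\Gamma_S^T.$$
Hence $\check G_{SS}=D_S+N$ with $N\ge0$. Put $b=-\Omega_{SB}\xi$, so that $\Gamma_S^T\xi=\check G_{SS}b$. By (4),
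$$v-v^o=b^T(\check G_{SS}D_S^{-1}\check G_{SS}-\check G_{SS})b=b^TNb+b^TND_S^{-1}Nb.\tag{9}$$
If $\xi\ge0$, then $b\ge0$ and both terms are nonnegative. This proves (b).

For general $\xi$, we may assume that $b^TNb<0$. Write $y=b^TD_Sb$ and $b^TNb=-xy$ with $x>0$. By Cauchy–Schwarz, $b^TND_S^{-1}Nb\ge x^2y$. Thus $v^o-v\le y(x-x^2)$.

Now let $b'=-\Omega_{SB}|\xi|$, so that $b'\ge|b|$. Since $V^o$ has nonpositive off-diagonal entries,
$$v^o\ge|\xi|^TV^o|\xi|\ge b'^T\check G_{SS}b'\ge|b|^T(D_S+N)|b|\ge y(1+x).$$
Either $v\ge v^o$, or
$$1-\frac v{v^o}\le\frac{x-x^2}{1+x}=3-(1+x)-\frac2{1+x}\le3-2\sqrt2 .$$

**Step 2: sharpness.** Take $|B|=|S|=2$, $x=\sqrt2-1$ and $\epsilon>0$, and define $G$ by
$$G^{-1}=\begin{pmatrix}(1+x+\epsilon)I_2&-I_2\\-I_2&E^{-1}\end{pmatrix},\qquad E=\begin{pmatrix}1&x\\x&1\end{pmatrix}.$$
This matrix is Stieltjes because $(1+x+\epsilon)I_2-E$ is positive definite. For $\xi=(1,-1)^T$ we have $b=\xi$ and $Nb=-xb$. By (9), $v/v^o=1-(x-x^2)/(1+x+\epsilon)$, which tends to $c_*$ as $\epsilon\to0$.

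**Step 3: necessity.** Suppose that $G$ is not signed MTP$_2$, and let $\Theta=G^{-1}$. Join $j\neq l$ when $\Theta_{jl}\ne0$, and give the edge the sign of $-\Theta_{jl}$.

Some cycle has a negative product of signs (Harary, 1953). Otherwise, changing signs to make a spanning forest positive would make every edge positive. Let $\mathcal C$ be a shortest negative cycle. It has no chord, since a chord would split it into two shorter cycles, one of them negative.

Consider $\Theta_{\mathcal C\mathcal C}$. If the cycle has more than three vertices, eliminate a vertex $o$, with neighbours $j,l$, by a Schur complement. This creates the entry $-\Theta_{jo}\Theta_{ol}/\Theta_{oo}$ and leaves a shorter chordless negative cycle.

We arrive at a $3\times3$ matrix $P$ with $P_{12}P_{13}P_{23}>0$. Viewing $G$ as a covariance, $E=P^{-1}$ is the covariance of the three surviving variables given those outside $\mathcal C$. After rescaling, changing signs and relabelling, $P$ has unit diagonal and
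$$0<P_{23}\le P_{12},P_{13}<1 .$$
The cofactor formula shows that $E_{12}$ has the sign of $P_{13}P_{23}-P_{12}$, which is negative. Likewise $E_{13}<0$.

Let $B$ consist of the index $1$ and all indices outside $\mathcal C$, and let $S=\{2,3\}$. Then $\Gamma_{1j}=E_{1j}/E_{11}<0$ for $j\in S$. Also $\check G_{SS}^{-1}=P_{SS}$ and $1/d_j=1-P_{23}^2$. Therefore
$$V^o_{11}-V^{vb}_{11}=2P_{23}\Gamma_{12}\Gamma_{13}+P_{23}^2(\Gamma_{12}^2+\Gamma_{13}^2)>0.\qquad\square$$

### A.2 Proof of Theorem 2

We first note that $G+\Lambda$ is signed MTP$_2$ for every diagonal $\Lambda\ge0$. Indeed, if $\Theta=G^{-1}$ is Stieltjes and $x\ge0$, then
$$(G+xe_je_j^T)^{-1}=\Theta-\frac{x\,\Theta e_je_j^T\Theta}{1+x\Theta_{jj}}$$
again has nonpositive off-diagonal entries.

Delete the coordinates with point mass priors, and call the remaining set $S$. Let $\pi_j$ be the prior density of $\theta_j$, and put
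$$\psi_j(y)=\log\int e^{y\theta-d_j\theta^2/2}\pi_j(\theta)\,d\theta .$$
Among product laws with mean $m$, the best has factors proportional to $e^{y_j\theta-d_j\theta^2/2}\pi_j(\theta)$, where $\psi_j'(y_j)=m_j$. Up to a constant, its divergence from the posterior is
$$\tfrac12m^T(\check G_{SS}-D_S)m-m^TW_S^T\check Y+\sum_{j\in S}\psi_j^*(m_j),$$
where $\psi_j^*$ is the convex conjugate.

The Hessian is $\check G_{SS}+\Lambda$, where $\Lambda$ is diagonal with $\Lambda_{jj}=1/\psi_j''(y_j)-d_j$. By the inequality of Brascamp and Lieb (1976), a $d_j$-strongly log-concave law has variance at most $1/d_j$, so $\Lambda\ge0$. The objective is thus strongly convex, and its gradient diverges at the boundary of its domain. It has a unique interior minimiser $m(\check Y)$, with Jacobian $(\check G_{SS}+\Lambda)^{-1}W_S^T$. This is the linear response formula of Giordano, Broderick and Jordan (2018).

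The vectors $\hat\beta^*_B$ and $\check Y$ are independent under $P_0$. With $\gamma=\Gamma_S^T\xi$, the Gaussian Poincaré inequality gives
$$\begin{aligned}n\operatorname{Var}_0(E_{\hat Q}\xi^T\beta_B)&\le\xi^TG_{BB}^{-1}\xi+E_0\|W_S(\check G_{SS}+\Lambda)^{-1}\gamma\|_2^2\\&\le E_0\big\{\xi^TG_{BB}^{-1}\xi+\gamma^T(\check G_{SS}+\Lambda)^{-1}\gamma\big\}.\end{aligned}$$
The expression in braces is $v^o$ computed from $G+\Lambda$, with $\Lambda$ extended by zeros. Since $\operatorname{Var}_{\hat Q}(\theta_j)=1/(d_j+\Lambda_{jj})$, the quantity $n\operatorname{Var}_{\hat Q}(\xi^T\beta_B)$ is $v$ computed from the same matrix. Applying Theorem 1 inside the expectation proves both inequalities.

For Gaussian or flat densities, $\Lambda$ is the prior precision and $m$ solves the same linear equations as the exact posterior mean. The two marginals of $\beta_i$ are then Gaussian with a common mean, and Theorem 1 orders their variances. For the converse, take $B,S$ from Step 3 above, with flat priors on $S$ and point masses on $S^c$. $\square$

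### A.3 Technical lemmas

We argue along an arbitrary sequence of truths, which gives uniformity. Write $L=\log p$ and $a=\lambda/\sqrt n$, so that $a^2s\to0$. Constants $C$ depend only on $A,\lambda,\phi$, and not on $K$. Inequalities are asserted for large $n$.

Let $P_J$ project onto the span of $W_J$. With $M_0=\phi^2M/4$, condition (6) gives
$$\|Wh\|_2\ge\tfrac\phi2\|h\|_2\quad\text{if }\|h\|_0\le M_0,\qquad\text{and so}\quad \phi^2/4\le d_j\le2.\tag{10}$$
Fix $\delta=\min(A-1,1)/5$, $\eta=\delta/20$ and $\epsilon_0=\delta\eta/2$.

For a deterministic set $R\supseteq S$, let $\hat\theta$ be the least squares fit of $\check Y$ on $W_R$, extended by zeros. Set
$$e=\check Y-W\hat\theta,\qquad f=(I-P_R)W\theta^0,\qquad \chi_T=\frac{\|P_{R\cup T}e\|_2^2}{2(1-\eta)}\quad(T\subseteq R^c).$$
The lemmas use the following hypothesis, with $u\in\{0,t\}$.

**(H$_u$)** We have $|R\setminus S|\le2u$ and $\|P_{R\cup T}f\|_2^2\le(\epsilon_0|T|+2u)L$ for all $T\subseteq R^c$. Moreover, $\min_{j\in S}|\hat\theta_j|\ge\frac K2\sqrt{(1+u)L}$ with probability tending to one.

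**Lemma 1.** *Under (H$_u$),*
$$\sum_{T\subseteq R^c}p^{-(A-2\delta)|T|}e^{\chi_T}\le1+o_P(1)\,p^{4u/\eta}.\tag{11}$$
*Every vector $\Delta$ satisfies*
$$\|\hat\theta+\Delta\|_1-\|\hat\theta\|_1\ge\tfrac12\|\Delta\|_1-C\sqrt s\,\|W\Delta\|_2.\tag{12}$$
*With probability tending to one, for all $T\subseteq R^c$, $U\subseteq S$ and $\Delta$ supported on $R\cup T$ with $\Delta_U=-\hat\theta_U$,*
$$(A+3)L|U|\le\tfrac\eta8\|W\Delta\|_2^2+\tfrac\delta2L|T|.\tag{13}$$

*Proof.* The variable $\zeta_T=\|(P_{R\cup T}-P_R)\varepsilon\|_2^2$ is chi-squared with at most $|T|$ degrees of freedom. Since $E_0e^{\zeta_T/4}\le2^{|T|/2}$, a union bound gives $\zeta_T\le8|T|L$ for all $T$, with probability tending to one. On this event,
$$\chi_T\le\frac{1+\eta}{2(1-\eta)}\zeta_T+\frac2\eta\|P_{R\cup T}f\|_2^2\le\frac{1-\eta}2\zeta_T+2\delta|T|L+\frac{4uL}\eta .$$
Now (11) follows from $\chi_\emptyset=0$ and
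$$E_0\sum_{T\ne\emptyset}p^{-(A-4\delta)|T|}e^{(1-\eta)\zeta_T/2}\le(1+\eta^{-1/2}p^{-1-\delta})^p-1\to0.$$

The left side of (12) is at least $\|\Delta\|_1-2\sqrt{|R|}\,\|\Delta\|_2$. Apply (6), using $|R|\le2s=o(M)$.

If $|R\cup T|\le M_0$, then (10) gives $\|W\Delta\|_2^2\ge\phi^2K^2L|U|/16$, which implies (13) for large $K$. Otherwise $|T|\ge M_0-2s$, and (13) holds because $|U|\le s=o(M_0)$. $\square$

**Lemma 2 (Variational posterior).** *Assume (H$_u$), and let $m=E_{\hat Q}\theta$ and $g=W^T(\check Y-Wm)$. With probability tending to one,*
$$\|g\|_\infty\le C\sqrt L,\qquad\|g_S\|_\infty\le2a,\qquad\|(m-\hat\theta)_{S^c}\|_1\le Cu\sqrt L+o_P(1),$$
*and $d_j\operatorname{Var}_{\hat Q}(\theta_j)=1+o(1)$ uniformly in $j\in S$.*

*If $u=0$, then in addition $\|m-\hat\theta\|_2=o_P(1)$ and $\sum_{j\in S^c}\operatorname{Var}_{\hat Q}(\theta_j)=o_P(1)$. The law of $\theta$ is then within $o_P(1)$ in total variation of $\mathcal N(\hat\theta_S,D_S^{-1})\otimes\delta_0$.*

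*Proof.* **Step 1: a global comparison.** Let $J$ be the random support under a member of the variational family, and let $\mu_J$ be $\mu$ set to zero outside $J$. Write $\operatorname{Ent}$ for Shannon entropy and $Z$ for a standard normal variable. Up to a constant, the objective is
$$E_J\Big[\tfrac12\|\check Y-W\mu_J\|_2^2+\sum_{j\in J}\big\{\ell_j(\tau_j)+aE|\mu_j+\tau_jZ|\big\}\Big]-\operatorname{Ent}(J),\tag{14}$$
where
$$\ell_j(\tau)=\log\frac{2(1-w)}{wa\sqrt{2\pi}}+\frac{d_j\tau^2-1}2-\log\tau .$$
The function $\ell_j$ is smallest at $d_j^{-1/2}$. Its minimum lies in $[AL,(A+1)L]$ because $p\ge n\to\infty$.

Compare the minimiser with the member having $J=R$, $\mu=\hat\theta$ and $\tau_j=d_j^{-1/2}$. We have
$$0\le E|\mu+\tau Z|-|\mu|\le\tau e^{-\mu^2/(2\tau^2)} .$$
So the Laplace terms of the comparator sum to at most $a\|\hat\theta\|_1+Ca(1+u)$.

For the minimiser, put $T=J\setminus R$, $U=R\setminus J$ and $\Delta=\mu_J-\hat\theta$. Since $W\Delta$ lies in the span of $W_{R\cup T}$, inequality (12) gives
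$$\tfrac12\|W\Delta\|_2^2-e^TW\Delta+a(\|\mu_J\|_1-\|\hat\theta\|_1)\ge\tfrac\eta4\|W\Delta\|_2^2-\chi_T-Ca^2s .$$
The comparison therefore yields
$$E_J\big[\tfrac\eta4\|W\Delta\|_2^2+AL|T|-\chi_T-(A+1)L|U|\big]\le\operatorname{Ent}(T)+\operatorname{Ent}(U)+Cu+o(1).$$

For any function $F$, the Gibbs variational inequality states that $\operatorname{Ent}(T)+EF(T)\le\log\sum_Te^{F(T)}$. Applying it to $T$ with (11), and to $U$, we get
$$\operatorname{Ent}(T)+E_J\chi_T\le(A-2\delta)L\,E_J|T|+CuL+o_P(1),\qquad \operatorname{Ent}(U)\le2L\,E_J|U|+1/p .$$
Finally use $|U\setminus S|\le2u$, and apply (13) to $U\cap S$. This gives
$$E_J\big[\|W\Delta\|_2^2+L|T|\big]\le CuL+o_P(1).\tag{15}$$

**Step 2: stationarity.** At a minimiser $0<q_j<1$, since the entropy has infinite slope at the endpoints. With $y_j=g_j+d_jm_j$, differentiating (14) gives
$$|y_j-d_j\mu_j|\le a,\qquad|d_j\tau_j-1/\tau_j|\le a,$$
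$$\log\frac{q_j}{1-q_j}=y_j\mu_j-\frac{d_j\mu_j^2}2-\ell_j(\tau_j)-aE|\mu_j+\tau_jZ| .$$
Thus $d_j\tau_j^2=1+O(a)$, and the log odds are at least $d_j\mu_j^2/2-2a|\mu_j|-(A+2)L$.

Let $\mathcal L=\{j:|\mu_j|\ge C_1\sqrt L\}$. For a large constant $C_1$,
$$(1-q_j)|\mu_j|^3\le p^{-2}\qquad\text{for }j\in\mathcal L.\tag{16}$$
Since $m_j=q_j\mu_j$, we have $|g_j|\le d_j(1-q_j)|\mu_j|+a$. Hence $\|g\|_\infty\le C\sqrt L$, and $|g_j|\le2a$ on $\mathcal L$.

**Step 3: the mean and variance.** By (16) and the definition of $\mathcal L$,
$$|\mathcal L\setminus R|\le2E_J|T|,\qquad\|m_{(R\cup\mathcal L)^c}\|_1\le C_1\sqrt L\,E_J|T|.$$
Apply (6) to $m-\hat\theta=E_J\Delta$, and use Jensen's inequality:
$$\phi\|m-\hat\theta\|_2\le\big(E_J\|W\Delta\|_2^2\big)^{1/2}+M^{-1/2}\big(|R\cup\mathcal L|^{1/2}\|m-\hat\theta\|_2+C_1\sqrt L\,E_J|T|\big).$$
By (15) and $s=o(M)$, we obtain $\|m-\hat\theta\|_2\le C\sqrt{uL}+o_P(1)$. The $\ell_1$ bound follows by Cauchy–Schwarz on $(R\cup\mathcal L)\setminus S$.

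Since $|\mu_j|\ge|m_j|$, taking $K$ large forces $S\subseteq\mathcal L$. This gives the bound on $g_S$. It also gives the variance statement, because
$$\operatorname{Var}_{\hat Q}(\theta_j)=q_j\tau_j^2+q_j(1-q_j)\mu_j^2 .$$

Now let $u=0$. Then $R=S$ and $E_J|T|=o_P(1/L)$, so $\mathcal L=S$ with probability tending to one. The variances outside $S$ sum to at most $CL\,E_J|T|=o_P(1)$, and $\hat Q(J\ne S)=o_P(1)$. Lastly,
$$\operatorname{KL}\big(\mathcal N(\mu_S,\operatorname{diag}\tau_S^2)\,\big\|\,\mathcal N(\hat\theta_S,D_S^{-1})\big)\le\|\mu_S-\hat\theta_S\|_2^2+Ca^2s=o_P(1),$$
and Pinsker's inequality completes the proof. $\square$

**Lemma 3 (Exact posterior).** *Assume (H$_u$) and $s=o(\sqrt n)$, and write $r=\check Y-W\theta$. With posterior probability $1-o_P(1)$, the support $J$ of $\theta$ contains $S$ and*
$$\|(\theta-\hat\theta)_{S^c}\|_1\le Cu\sqrt L,\qquad\|W^Tr\|_\infty\le C\sqrt L .$$
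*Given $J\supseteq S$ and $\theta_{S^c}$, the vector $P_Sr$ is uniformly within $o(1)$ in total variation of a standard Gaussian vector on the span of $W_S$.*

*Proof.* **Step 1: the conditional law.** Given $J\supseteq S$ and $\theta_{S^c}$, the density of $\theta_S$ is a Gaussian density with covariance $\check G_{SS}^{-1}$, multiplied by the Laplace factor. At displacement $x$ from the Gaussian centre, the logarithm of this factor changes by at most $a\|x\|_1$. By (10) and $as\to0$, the Gaussian expectation of $e^{a\|x\|_1}$ tends to one. This proves the last assertion.

**Step 2: concentration.** Let $\pi_0=aw/\{2(1-w)\}$ and $\Delta=\theta-\hat\theta$. On the support $J$, the unnormalised posterior density is $\pi_0^{|J|}e^{\Psi}$, where
$$\Psi=-\tfrac12\|W\Delta\|_2^2+e^TW\Delta-a(\|\theta\|_1-\|\hat\theta\|_1).$$
For $E\subseteq R$ put $\mathcal G_E=\det(\check G_{EE}/2\pi)^{-1/2}$. This increases with $E$, because $d_j\le2$. By the argument of Step 1, the support $R$ has mass $(1+o(1))\pi_0^{|R|}\mathcal G_R$.

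Let $J_0=J\cap S$, $U=S\setminus J$ and $T=J\setminus R$, and define
$$\Xi=\tfrac\eta8\|(I-P_{J_0})W\Delta\|_2^2+\tfrac\delta2L|T|.$$
Since $P_{J_0}e=0$, we have $e^TW\Delta\le\frac{1-\eta}2\|(I-P_{J_0})W\Delta\|_2^2+\chi_T$. By (12), the last term of $\Psi$ is at most $-\frac a2\|\Delta\|_1+\frac a2\|W\Delta\|_2^2+Cas$.

Moreover, $(I-P_{J_0})W\Delta=W\Delta'$ for a vector $\Delta'$ that agrees with $\Delta$ outside $J_0$, so (13) applies to $\Delta'$. Combining these bounds,
$$\Psi+\Xi\le-\tfrac{1-a}2\|P_{J_0}W\Delta\|_2^2-\tfrac a2\|\Delta_{J\setminus S}\|_1-(A+3)L|U|+\delta L|T|+\chi_T+o(1).$$

Integrate first over $\theta_{J_0}$ and then over $\theta_{J\setminus S}$. Using $4\pi_0/a\le p^{-A+\delta}$ and $1/\pi_0\le p^{A+1}$, we find
$$\pi_0^{|J|}\int e^{\Psi+\Xi}\,d\theta_J\le(1+o(1))\,\pi_0^{|S|}\mathcal G_S\;p^{-2|U|}\,p^{-(A-2\delta)|T|}e^{\chi_T}.$$
Sum over $U$, $T$ and the at most $4^u$ subsets of $R\setminus S$, and use (11).

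If $u=0$, the total is $1+o_P(1)$ times the mass of $S$, so $\Pi(J=S\,|\,Y)=1-o_P(1)$. If $u\ge1$, we get $E(e^\Xi\,|\,Y)\le p^{Cu}$ with probability tending to one. By Markov's inequality, $\Xi\le CuL$ with posterior probability $1-o_P(1)$. On that event $|T|\le Cu$, and (10) gives $\|\Delta_{J_0^c}\|_2\le C\sqrt{uL}$. For large $K$ this forces $J_0=S$, and the $\ell_1$ bound follows.

**Step 3: the residual.** Condition on $\theta_{-j}$, which fixes $y_j=W_j^Tr+d_j\theta_j$. The law of $\theta_j$ is proportional to
$$\delta_0+\pi_0e^{y_j\theta_j-d_j\theta_j^2/2-a|\theta_j|}\,d\theta_j .$$
Under the continuous part, $W_j^Tr=y_j-d_j\theta_j$ has a $\mathcal N(0,d_j)$ density multiplied by a factor whose logarithm is $O(a)$-Lipschitz. It therefore exceeds $C\sqrt L$ in absolute value with probability at most $p^{-2}$.

If $|y_j|>C\sqrt L$ with $C$ large, the continuous part has mass at least $p^2$, so the atom has probability at most $p^{-2}$. A union bound over $j$ completes the proof. $\square$

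### A.4 Proofs of Theorems 3 and 4

Let $\gamma=\Gamma^T\xi$ and $v_0=\xi^TG_{BB}^{-1}\xi\le\min(v,v^o)$. Then $\gamma_j^2\le2v_0$ by Cauchy–Schwarz, and $\|\gamma_S\|_2^2\le2v$. By (2),
$$n\operatorname{Var}_{\hat Q}(\xi^T\beta_B)=v_0+\sum_j\gamma_j^2\operatorname{Var}_{\hat Q}(\theta_j).\tag{17}$$
Define $Z_n\sim\mathcal N(0,1)$ by
$$\sqrt{v^o}\,Z_n=\xi^TG_{BB}^{-1}X_B^T\varepsilon/\sqrt n-\gamma_S^T\check G_{SS}^{-1}W_S^T\varepsilon .$$

Note that $\tilde\gamma=\gamma_{S^c}-\check G_{S^cS}\check G_{SS}^{-1}\gamma_S$ and $\tilde G=W_{S^c}^T(I-P_S)W_{S^c}$. For any vector $\vartheta$, put $r=\check Y-W\vartheta$ and $h=(\theta^0-\vartheta)_{S^c}$. Solving $W_S^Tr=W_S^T\varepsilon+\check G_{SS}(\theta^0-\vartheta)_S+\check G_{SS^c}h$ for $(\theta^0-\vartheta)_S$ gives
$$\sqrt n\,\xi^T(\hat\beta_B^*-\beta_B^0)-\gamma^T\vartheta=\sqrt{v^o}\,Z_n+\tilde\gamma^Th+\gamma_S^T\check G_{SS}^{-1}W_S^Tr,\tag{18}$$
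$$\tilde Gh=W_{S^c}^Tr-W_{S^c}^TP_Sr-W_{S^c}^T(I-P_S)\varepsilon .\tag{19}$$
The last term of (19) has supremum norm at most $C\sqrt L$ with probability tending to one.

Under (H$_0$), Lemma 2 and (17) show that $I_\alpha(\xi)$ has endpoints
$$\xi^T\hat\beta^o_B\pm(z_\alpha+o_P(1))\sqrt{v/n},\tag{20}$$
uniformly in $\xi$. Taking $\vartheta=\hat\theta$ in (18) gives
$$\sqrt n\,\xi^T(\hat\beta^o_B-\beta^0_B)=\sqrt{v^o}\,Z_n+\tilde\gamma^T\theta^0_{S^c}.\tag{21}$$

*Proof of Theorem 3.* Take $R=S$. Then $f=0$, and (10) gives $\|\hat\theta-\theta^0\|_\infty\le C\sqrt L$ with probability tending to one. So (H$_0$) holds. The total variation statement follows from Lemma 2 and (2), and (7) follows from (20) and (21). $\square$

*Proof of Theorem 4.* **Step 1: a reference model.** Let $\beta^0\in\mathcal B(S,t)$ and $T_0=\{j\in S^c:|\theta_j^0|>\sqrt L\}$. Let $\theta^w$ be the part of $\theta^0$ outside $S\cup T_0$. Then $|T_0|\le t$ and $\|\theta^w\|_1\le t\sqrt L$.

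We use Maurey's argument. Draw $t$ indices independently with probabilities proportional to $|\theta^w_j|$, and average the corresponding vectors $\|\theta^w\|_1\operatorname{sign}(\theta_j^w)e_j$. The average has mean $\theta^w$. Computing its variance shows that some realisation $\theta'$ satisfies
$$\|\theta'\|_0\le t,\qquad\|\theta'\|_1\le t\sqrt L,\qquad\|W(\theta^w-\theta')\|_2^2\le2tL .$$

Take $R=S\cup T_0\cup\operatorname{supp}\theta'$, so that $\|f\|_2^2\le2tL$. On $R$,
$$\hat\theta=(\theta^0-\theta^w+\theta')+\check G_{RR}^{-1}W_R^TW(\theta^w-\theta')+\check G_{RR}^{-1}W_R^T\varepsilon .$$
The second term has Euclidean norm at most $C\sqrt{tL}$. The third has supremum norm at most $C\sqrt L$ with probability tending to one. Hence (H$_t$) holds, and with probability tending to one $\|(\hat\theta-\theta^0)_{S^c}\|_1\le Ct\sqrt L$.

**Step 2: upper bounds on the bias.** Take $\vartheta=m$. By Lemma 2 and (10), $\|P_Sr\|_2\le Ca\sqrt s\to0$, so the last term of (18) is $o(\sqrt{v^o})$. Step 1, Lemma 2 and (19) give
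$$\|h\|_1\le Ct\sqrt L,\qquad\|\tilde Gh\|_\infty\le C\sqrt L,\qquad\text{and so}\quad|\tilde\gamma^Th|\le C\omega\sqrt L .\tag{22}$$
By (17) and Lemma 2, $n\operatorname{Var}_{\hat Q}(\xi^T\beta_B)\ge(1-o(1))v$. All of this holds with probability tending to one.

If $\omega^2L=o(v)$, the coverage is therefore at least $2\Phi(z_\alpha\sqrt{v/v^o})-1-o(1)$. By Theorem 3, this value is attained when $\theta^0_{S^c}=0$.

For the exact posterior, take $\vartheta=\theta$. By Lemma 3, up to $o_P(1)$ in total variation, $P_Sr$ is standard Gaussian and independent of $h$. In particular, $\|W_{S^c}^TP_Sr\|_\infty\le C\sqrt L$, and hence (22), holds with posterior probability $1-o_P(1)$.

The last term of (18) is then $\mathcal N(0,v^o-v_0)$, and $\beta_B^*$ adds an independent $\mathcal N(0,v_0)$ term. So the posterior of $\sqrt n\,\xi^T(\beta_B-\beta_B^0)$ is within $o_P(1)$ of a mixture of the laws $\mathcal N(\sqrt{v^o}Z_n+b,v^o)$ over $|b|\le C\omega\sqrt L$. This proves the positive assertions in (ii).

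**Step 3: a matching lower bound.** Let $h$ be feasible in (8). Set
$$\theta^0_{S^c}=c\sqrt L\,h,\qquad\theta^0_j=K(1+t)\sqrt L\quad(j\in S),\qquad c^2=\epsilon_0\min(1,\phi^2/4).$$
This truth belongs to $\mathcal B(S,t)$. We check (H$_0$) with $R=S$.

If $|S\cup T|\le M_0$, then $\tilde G_{TT}\succeq(\phi^2/4)I$ by (10), so
$$\|P_{S\cup T}f\|_2^2=c^2L\,(\tilde Gh)_T^T\,\tilde G_{TT}^{-1}\,(\tilde Gh)_T\le\epsilon_0|T|L .$$
Otherwise $|T|\ge t$, and $\|f\|_2^2=c^2L\,h^T\tilde Gh\le c^2Lt\le\epsilon_0|T|L$. Finally, $\|W_{S^c}h\|_2\le\sqrt2\,t$, so $\|(\hat\theta-\theta^0)_S\|_\infty\le C(1+t)\sqrt L$ with probability tending to one. Thus (H$_0$) holds.

Choose $h$ to attain $\omega$, and put $b=c\,\omega\sqrt L$. By (20) and (21), the variational coverage is at most
$$P_0\big(|\sqrt{v^o}Z_n+b|\le(z_\alpha+o(1))\sqrt v\big)+o(1).$$
For $0<x<b$ and any $\sigma>0$, we have $P(|\sigma Z+b|\le x)\le2x/(b-x)$. Hence the coverage tends to zero if $b^2/v\to\infty$.

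By Lemma 3 with $u=0$, the exact posterior of $\xi^T\beta_B$ is within $o_P(1)$ of $\mathcal N(\xi^T\hat\beta_B^o,v^o/n)$. Its coverage is $P(|Z+b/\sqrt{v^o}|\le z_\alpha)+o(1)$, which proves the remaining assertions. $\square$

## B Design matrix conditions

We use Theorem 1 of Raskutti, Wainwright and Yu (2010). If an $n\times p$ matrix $X$ has independent $\mathcal N(0,\Sigma)$ rows and $\max_j\Sigma_{jj}\le1$, then for universal $c,c'>0$, with probability at least $1-c'e^{-cn}$,
$$\frac{\|Xh\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}h\|_2-9\sqrt{\frac{\log p}n}\,\|h\|_1\qquad\text{for all }h.$$

*Proof of Corollary 5.* A subscript $\Sigma$ marks population quantities, and we take $\|\xi\|_2=1$.

Given $X_B$, express $\sqrt nW$ in an orthonormal basis of the range of $I-H$. It has $n-k$ independent Gaussian rows, whose covariance has diagonal at most one and smallest eigenvalue at least $\lambda_{\min}(\Sigma)$. So Assumption 1 holds with probability tending to one, with $M=n/(81L)$. We may therefore apply the theorems conditionally on $X$.

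Given $X_B$, each column of $\Gamma-\Gamma_\Sigma$ is centred Gaussian with covariance at most $G_{BB}^{-1}/n$. Hence $\|(\Gamma-\Gamma_\Sigma)_S\|_F^2=O_P(s/n)$. Also $G_{BB}-\Sigma_{BB}=o_P(1)$ and $\max_j|d_j/d_{j,\Sigma}-1|=o_P(1)$. Since $v_\Sigma\ge1/k$, it follows that $v/v_\Sigma\to1$ in probability, uniformly in $\xi$.

The matrix $n(V^o)^{-1}$ is Wishart with $n-|S|$ degrees of freedom and scale $(V^o_\Sigma)^{-1}$, so the same holds for $v^o/v^o_\Sigma$. The statements on $\mathcal B(S,0)$ now follow from Theorems 1 and 3. For the ellipsoid we also use the uniformity in (20).

Suppose next that $sL=o(\sqrt n)$. Condition on $X_{B\cup S}$. Gaussian and Wishart tail bounds show that all entries of $\tilde\gamma-\tilde\gamma_\Sigma$ and $\tilde G-\tilde G_\Sigma$ are simultaneously $O_P(\sqrt{L/n})$.

A vector feasible for either version of (8) thus becomes feasible for the other after division by $1+O_P(t\sqrt{L/n})$. Hence
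$$\omega\sqrt L=(1+o_P(1))\,\omega_\Sigma\sqrt L+o_P(1).$$
In Step 3 of the proof of Theorem 4, take $h$ to be half the population maximiser. It is feasible with probability tending to one, and the resulting truth does not depend on $X$. Theorem 4 therefore holds under the joint law. $\square$

*Proof of Corollary 6.* All quantities are now population quantities. With $x=\rho/(1+|S|\rho)$, direct calculation gives
$$\tilde\gamma=x\mathbf 1,\qquad\tilde G=(1-\rho)(I+x\mathbf 1\mathbf 1^T),\qquad v=1+\frac{|S|\rho^2}{1-\rho^2},\qquad1\le v^o\le\frac1{1-\rho}.$$
Averaging the coordinates of $\tilde Gh$ shows that $\omega\le1/(1-\rho)$, and clearly $\omega\le xt$. The constant vector with $\mathbf 1^Th=\min\{t,1/(2x)\}$ is feasible. Thus $\omega$ is of exact order $\min(1,t/|S|)$.

The limits follow from Corollary 5. For the limit $1$, note that $\kappa_n/|S|\to0$ forces $|S|\to\infty$, and hence $v/v^o\to\infty$.

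For equal-tailed intervals, (16) gives
$$E_{\hat Q}|\theta_j-m_j|^3\le4q_j(1-q_j)|\mu_j|^3+8q_j\tau_j^3\le C\sqrt L\operatorname{Var}_{\hat Q}(\theta_j).$$
By (2), (17) and the Berry–Esseen theorem, the standardised law of $\beta_1$ under $\hat Q$ is within $O_P(\sqrt{L/v})$ of the standard normal in Kolmogorov distance. If $|S|/L\to\infty$, its quantiles therefore lie $z_\alpha+o_P(1)$ standard deviations from its mean. $\square$

For Example 2, block inversion gives $\tilde\gamma=-\tilde G\,(\Sigma^{-1})_{S^c,1}$, and the first column of $\Sigma^{-1}$ is supported on $\{1,2\}$. If $2\in S$, then $\tilde\gamma=0$. Otherwise $h=e_2$ is feasible, and $\omega\ge\lambda_{\min}(\Sigma)\rho/(1-\rho^2)$. In both cases $v\le1+\sum_{j\ge1}\rho^{2j}/(1-\rho^{2j})<\infty$.
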